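# On the best order of convergence per linearization in equality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider minimization in $\mathbb R^n$ under $m$ equality constraints, with data of class $C^3$, a regular solution and $d=n-m\ge2$ degrees of freedom. We ask for the largest local R-order that a deterministic method can guarantee per evaluation of the objective and of the first derivatives. Let $\tau_s>1$ be the root of $t^s(t-1)=1$, so that $\tau_d$ is the classical order of the secant method for $d$ equations. We prove that the best order lies in $[\tau_d,\tau_{d-1/2})$, that it equals $\tau_2$ when $d=2$, and that it is $\tau_{d-1/2+o(1)}$ as $d\to\infty$. The symmetry of the Hessian is thus worth, asymptotically, exactly half a degree of freedom. The upper bounds hold even for methods that have unlimited memory and know the constraints completely. The lower bounds are attained by a reduced method, which updates matrices of order $d$ and makes one linearization and one restoration step per iteration.

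**Key words:** Constrained optimization, reduced quasi-Newton method, order of convergence, secant method, oracle complexity.

## 1. Introduction

Let $f$ and $c$ map a bounded open convex subset of $\mathbb R^n$ into $\mathbb R$ and $\mathbb R^m$. We consider the problem

$$\min\{f(x):c(x)=0\}.\tag{1.1}$$

We put $d:=n-m$ and suppose $d\ge2$. The case $m=0$ is allowed. We write $A(x)$ for the Jacobian matrix of $c$, and we work near a point $x_*$ under

**Assumption A.**

- $f$ and $c$ are of class $C^3$ with bounded derivatives.
- $A(x_*)$ is surjective.
- $x_*$ satisfies the first order optimality conditions, and the Hessian of the Lagrangian is positive definite on the null space of $A(x_*)$.

Reduced quasi-Newton methods solve (1.1) by updating a matrix of order $d$. Those of Gabay (1982) and Coleman and Conn (1984) were shown to converge superlinearly in two steps; see also Nocedal and Overton (1985). Gilbert (1987), our starting point, compares such methods by the number of linearizations that they spend on each superlinear step. His method makes one linearization, one tangent step and one restoration step per iteration, and it converges q-superlinearly when the matrices are accurate enough. Two questions remain. How much convergence can one linearization buy? And what does a reduced method lose against a method that keeps and uses everything it has computed?

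We make these questions precise as follows. A *linearization* is an evaluation of $f,\nabla f,c,A$ at one point. A *method* is a deterministic rule which, from a starting point and the results of $k$ linearizations, produces an approximation $x_k$ and the next point of linearization. Further evaluations of $c$ are free, but every evaluation of $f$ counts as a linearization. The *order* (R-order) of a sequence converging to $x_*$ is

$$\liminf_{k\to\infty}\,\bigl(-\log\|x_k-x_*\|\bigr)^{1/k}.$$

A method *has order at least $t$* if for each problem satisfying Assumption A there is an $\eta>0$ with the following property. When $f$ is changed by at most $\eta$ in the $C^3$ norm and the starting point is within $\eta$ of $x_*$, the approximations converge to the nearby solution with order at least $t$. Let $\theta(n,m)$ be the supremum of the orders of all methods.

For real $s\ge1$, let $\tau_s>1$ solve $t^s(t-1)=1$. It decreases with $s$. Let $\rho_d>1$ solve

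$$2t^{d+2}(t-1)=t^2+3t-2.\tag{1.2}$$

**Theorem 1.1.** *Let $d=n-m\ge2$.*

1. *$\tau_d\le\theta(n,m)\le\rho_d<\tau_{d-1/2}$.*
2. *If $d=2$, then $\theta(n,m)=\tau_2=1.4655\ldots$*
3. *There is an absolute constant $C_0$ such that, for all large $d$,*
$$\theta(n,m)\ge\tau_{\,d-\frac12+C_0(\log d)/\sqrt d}\,.$$

*The lower bounds are attained by the reduced method of Section 3, whose linearization points also converge q-superlinearly in one step. The upper bounds remain true for methods that know $c$ completely.*

For example, $1.380<\theta<1.393$ when $d=3$, and $1.184<\theta<1.189$ when $d=10$, whatever the number of constraints.

The number $\tau_d$ is the order of the sequential secant method of Wolfe (1959) when its iterates stay in general position; see Ortega and Rheinboldt (1970) and Jankowska (1979). Schuller (1974) obtained this order for certain quasi-Newton methods under an independence assumption on the steps. Brent, Winograd and Wolfe (1973) determined the maximal order for one equation, and Brent (1973) compared the efficiencies of methods for systems.

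More recently, Liu, Li and Wen (2026) showed that the Q-order of BFGS with exact line search can be one. The preprint arXiv:2612.45875 obtains doubly exponential convergence from modified curvature pairs. Oracle lower bounds such as those of Wu et al. (2026) need a dimension that grows with the number of queries, so they do not bound an asymptotic order. We know of no earlier work that determines, even asymptotically, how much the symmetry of the Hessian adds to the order $\tau_d$.

The two halves of the proof study the same $2d$ numbers. Order an orthonormal basis from the direction in which the reduced Hessian is best known to the direction in which it is worst known. For each direction, record the number of correct digits of the Hessian and of the iterate. Section 2 gives the formula by which this basis changes. Section 3 shows that any sequence of such numbers satisfying certain piecewise linear inequalities is realized by a reduced method. Section 4 constructs a sequence that gains almost half a degree of freedom. Section 5 forces closely related inequalities on every method.

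A prime denotes the value of a quantity at the next iteration. We write $X\lesssim Y$ or $X=O(Y)$ when $|X|\le CY$ with $C$ independent of the iteration, and $X\asymp Y$ when $X\lesssim Y\lesssim X$. Except in Section 4, constants may depend on $d$ and on the problem. We put $x^+:=\max(x,0)$.

## 2. Two changes of coordinates

Let $Z$ be a $d\times n$ matrix whose rows complete those of $A(x_*)$ to a basis. Following Gabay (1982) and Gilbert (1987), define for $y$ near $x_*$

$$[\,A(y)^-\ \ Z(y)^-\,]:=\begin{bmatrix}A(y)\\ Z\end{bmatrix}^{-1},\qquad g(y):=\bigl(Z(y)^-\bigr)^T\nabla f(y).$$

Near $x_*$, the feasible set has a $C^3$ parametrization $u\mapsto X(u)$ with $Z(X(u)-x_*)=u$. The gradient of $f\circ X$ is $g\circ X$, and its Hessian $H$ at $0$ is positive definite. For $z:=Z(y-x_*)$ we have $y-X(z)=O(\|c(y)\|)$. Hence

$$\|c(y)\|\le\|z\|^2\quad\Longrightarrow\quad g(y)=Hz+O(\|z\|^2),\qquad \|y-x_*\|\asymp\|z\|.\tag{2.1}$$

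To *move from $y$ by $s\in\mathbb R^d$* means to make Gilbert's tangent and restoration steps:

$$x:=y+Z(y)^-s,\qquad y':=x-A(y)^-c(x).$$

Then $z'=z+s$. Taylor's theorem gives $c(x)=c(y)+O(\|s\|^2)$ and $\|c(y')\|\lesssim(\|s\|+\|c(x)\|)\|c(x)\|$. Therefore

$$c(y)=O(\|s\|^2)\quad\Longrightarrow\quad c(y')=O(\|s\|^3).\tag{2.2}$$

The second change of coordinates takes place in $\mathbb R^d$.

**Lemma 2.1.** *Let $v_1,\dots,v_d$ be orthonormal for some scalar product. Let $s=\sum\sigma_rv_r$ with $\sigma_d\ne0$, and put $N_r:=(\sum_{j\ge r}\sigma_j^2)^{1/2}$. The Gram–Schmidt process applied to $(s,v_1,\dots,v_{d-1})$ gives*

$$v_1[s]=\frac{s}{N_1},\qquad v_{r+1}[s]=\frac{N_{r+1}}{N_r}v_r-\frac{\sigma_r}{N_rN_{r+1}}\sum_{j>r}\sigma_jv_j.\tag{2.3}$$

*If $\|\tilde s-s\|\le|\sigma_d|/2$, then $\|v_r[\tilde s]-v_r[s]\|\lesssim\|\tilde s-s\|/|\sigma_d|$.*

**Proof.** The span of $s,v_1,\dots,v_{r-1}$ is that of $v_1,\dots,v_{r-1}$ and $\sum_{j\ge r}\sigma_jv_j$. Subtracting from $v_r$ its projection on the last vector and normalizing gives (2.3). This formula is built from the unit vectors $\sum_{j\ge r}\sigma_jv_j/N_r$, and $N_r\ge|\sigma_d|$. The last assertion follows. □

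## 3. A reduced method driven by a schedule

Consider real numbers $w_r,\xi_r$ $(1\le r\le d)$ depending on an index $k\ge0$. Put

$$T_r:=\min_{j\ge r}\xi_j,\qquad a:=T_1.$$

We call these numbers a *schedule of order $t>1$* if $w_d\asymp a\asymp t^k$ and if the following conditions hold for every $k$.

**(S1)** $a\ge w_1\ge\dots\ge w_d>0$, the numbers $w_r+T_r$ are nonincreasing in $r$, and $w_r+2T_r\ge w_d+2T_d$ for all $r$.

**(S2)** $w_1'\le a$, and $w'_{r+1}\le w_r+T_r-T_{r+1}$ for $r<d$.

**(S3)** $\xi_1'\le w_d+2T_d-T_1$, and for $r<d$,
$$\xi'_{r+1}\le\min\{\,w_r+T_{r+1},\ \ \xi_r+w_d+2T_d-T_r-T_{r+1}\,\}.$$

**(S4)** $a'=w_d+T_d\le 3a/2$, and $\max_r\xi'_r\le a'+w_d/2$.

The simplest example is

$$\xi_r=\tau_d^{\,k},\qquad w_r=\tau_d^{\,k-r}.\tag{3.1}$$

It is a schedule of order $\tau_d$, because $\tau_d=1+\tau_d^{-d}$ and $\tau_d\le\tau_2<3/2$.

Given a schedule, fix $k_1\ge1$ with $k_1^2\ge4\sup_k(a'/w_d)$. For a scale $\vartheta>0$, define

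$$\vartheta_k:=\vartheta\Bigl(1+\frac1{k+k_1}\Bigr),\qquad \omega_r:=e^{-\vartheta_kw_r},\qquad \varepsilon_r:=e^{-\vartheta_k\xi_r},\qquad \delta_r:=e^{-\vartheta_kT_r}.$$

The slow decrease of $\vartheta_k$ will absorb all constants. The algorithm adds to the quasi-Newton step a prescribed displacement, which fixes the size of every coordinate of the next error.

**Algorithm R.**

1. Linearize at the starting point $\bar y$. Take for the rows of $Z$ an orthonormal basis of the null space of $A(\bar y)$. Put $\bar r:=\|g(\bar y)\|+\|c(\bar y)\|$, and stop if $\bar r=0$.
2. Form the forward differences of $g$, with step $\bar r$, along the columns of $Z(\bar y)^-$. Let $G$ be the symmetric part of the resulting matrix, and let $(v_r)$ be a $G$-orthonormal basis.
3. Put $k:=0$ and $\vartheta:=\log(1/\bar r)/(4\max_r\xi_r)$. Move from $\bar y$ by $\sum\varepsilon_rv_r$ to a point $y$, and linearize there.
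4. Repeat the following, the bases $v[\cdot]$ being taken in the scalar product of $G$.
   - 4.1. Put $p:=G^{-1}g(y)$ and $s:=-p+\sum_r\varepsilon'_r\,v_r[p]$.
   - 4.2. Move from $y$ by $s$ to $y'$, and linearize at $y'$.
   - 4.3. Define $B$ by $Bs=g(y')-g(y)$ and $Bv_r=Gv_r$ for $r<d$.
   - 4.4. With $\tilde v_r:=v_r[-s]$, define the symmetric matrix $G'$ by $\tilde v_j^TG'\tilde v_i=\tilde v_j^TB\tilde v_i$ for $i\le j$.
   - 4.5. Obtain $(v'_r)$ from $(\tilde v_r)$ by the Gram–Schmidt process for $G'$. Increase $k$ by one.

Step 4.3 is the sequential secant update. In step 4.4 each off-diagonal entry has two estimates, and the more accurate one is kept. Schnabel (1983) uses a related triangular correction to reconcile several secant equations with symmetry.

**Theorem 3.1.** *Suppose that Assumption A holds and that a schedule of order $t$ is given. If $\bar y$ is close enough to $x_*$, then either $\bar y=x_*$, or Algorithm R is well defined and its iterates satisfy $\|y_k-x_*\|\asymp e^{-\vartheta_ka_k}$. They converge q-superlinearly, and the method has order at least $t$.*

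**Proof.** We have $\bar r\asymp\|\bar y-x_*\|$, so $\vartheta\to\infty$ as $\bar y\to x_*$. In this proof, $X\ll Y$ means that $X/Y\to0$ as $\vartheta\to\infty$, uniformly in $k$.

Since $w'_d\asymp t^k$, we have $(\vartheta_k-\vartheta_{k+1})w'_d\gtrsim\vartheta$. Hence

$$e^{-\vartheta_kx}\ll e^{-\vartheta_{k+1}x}\quad\text{for all }x\ge w'_d.\tag{3.2}$$

The choice of $k_1$ and (S4) give

$$\omega_d\delta_d\le\delta'_1\le\omega_d^{3/4}\delta_d,\qquad \varepsilon'_r\ge\omega_d^{1/2}\delta'_1.\tag{3.3}$$

Write $z=Z(y-x_*)=\sum z_rv_r$. We prove by induction that

$$\tfrac12H\le G\le2H,\qquad\|(G-H)v_r\|\le\omega_r,\qquad \tfrac12\varepsilon_r\le|z_r|\le2\varepsilon_r,\qquad\|c(y)\|\le\|z\|^2.\tag{3.4}$$

At $k=0$, we have $G-H=O(\bar r)$ and $z=\sum\varepsilon_rv_r+O(\bar r)$, while all $\omega_r$ and $\varepsilon_r$ are at least $\bar r^{1/2}$. With (2.2), this gives (3.4).

Suppose that (3.4) holds at index $k$. By (S1),

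$$\delta_1^2\le\omega_1\delta_1\le\dots\le\omega_d\delta_d,\qquad\omega_r\delta_r^2\le\omega_d\delta_d^2.\tag{3.5}$$

*The quasi-Newton error.* By (2.1), $\hat z:=z-p=G^{-1}(G-H)z+O(\delta_1^2)$. Symmetry gives $|v_i^T(G-H)v_j|\lesssim\min(\omega_i,\omega_j)$. By (3.5), the coordinates of $\hat z$ in the basis $(v_i)$ therefore satisfy

$$|\hat z_i|\lesssim\omega_i\delta_i.$$

Apply (2.3) to $z$, for which $N_r\asymp\delta_r$. The first coordinate of $\hat z$ in the basis $v[z]$ is $O(\omega_d\delta_d^2/\delta_1)$. The coordinate of index $r+1$ is

$$O\Bigl(\omega_r\delta_{r+1}+\frac{\varepsilon_r\,\omega_d\delta_d^2}{\delta_r\delta_{r+1}}\Bigr).$$

By (S3) and (3.2), the $r$-th coordinate of $\hat z$ in $v[z]$ is $\ll\varepsilon'_r$ for every $r$.

The new error is $z'=\hat z+\sum\varepsilon'_rv_r[p]=O(\delta'_1)$. Both $p=z-\hat z$ and $-s=z-z'$ differ from $z$ by $O(\omega_d^{3/4}\delta_d)$. So steps 4.1 and 4.3 are well defined. By Lemma 2.1, the bases $v[p]$ and $\tilde v$ differ from $v[z]$ by $O(\omega_d^{3/4})$.

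*Feasibility.* We now know that $\|s\|\asymp\delta_1$ and $\|z'\|\asymp\delta'_1$. By (2.2), (S4) and (3.2),

$$\|c(y')\|\lesssim\delta_1^3\ll\|z'\|^2.$$

*The new matrix.* By (2.1), $(B-H)s=O(\delta_1^2)$. Write $-s=\sum\sigma_jv_j$. Its tail norms again satisfy $N_r\asymp\delta_r$. Subtracting the first $r$ terms and using (3.5), we get

$$(B-H)\sum_{j>r}\sigma_jv_j=O(\omega_r\delta_r).$$

Thus (2.3) gives $(B-H)\tilde v_r=O(\tilde\omega_r)$, where

$$\tilde\omega_1:=\delta_1,\qquad\tilde\omega_{r+1}:=\omega_r\delta_r/\delta_{r+1}\in[\omega_r,\omega_{r+1}].$$

The $\tilde\omega_r$ are nondecreasing, so step 4.4 gives $(G'-H)\tilde v_r=O(\tilde\omega_r)$. In particular $G'-H$, $G'-G$ and $v'_r-\tilde v_r$ are $O(\omega_d)$. The vector $v'_r$ is a bounded combination of $\tilde v_1,\dots,\tilde v_r$. Hence, by (S2) and (3.2),

$$\|(G'-H)v'_r\|\lesssim\tilde\omega_r\ll\omega'_r.$$

*The new coordinates.* The bases $v[z]$, $v[p]$ and $v'$ differ by $O(\omega_d^{3/4})$. The $r$-th coordinate of $z'$ in $v'$ is therefore $\varepsilon'_r$, up to a term $\ll\varepsilon'_r$ and a term $O(\omega_d^{3/4}\delta'_1)$. The latter is also $\ll\varepsilon'_r$, by (3.3). This completes the induction.

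By (2.1), $\|y_k-x_*\|\asymp\delta_1$, and $\delta'_1/\delta_1\le\omega_d^{3/4}\to0$. After the initialization, each iteration uses one linearization, so the order is $t$. All constants can be chosen uniformly for objectives in a small $C^3$ neighborhood of $f$. □

With (3.1), this proves $\theta(n,m)\ge\tau_d$.

## 4. A schedule that gains half a degree of freedom

By (S4), one iteration gains $w_d+(\xi_d-a)$ digits. It therefore pays to keep the error small in the worst known direction.

Conditions (S2) and (S3) describe how such smallness can be bought. Suppose that one coordinate of the error is made larger, by $\gamma$ digits, than all coordinates of higher index. Then one direction of the Hessian loses $\gamma$ digits, but every coordinate of lower index gains $2\gamma$ digits. The schedule below makes this trade during half of the iterations and uses the proceeds during almost all of them.

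In this section, the constants in $O(\cdot)$ are absolute.

**Theorem 4.1.** *There is a constant $C_0$ such that, for all large $d$, there is a schedule of order $t=\tau_{d-1/2+\kappa}$, where $\kappa:=C_0(\log d)/\sqrt d$.*

**Proof.** For large $d$ we have $\kappa<1/2$, $t-1=O((\log d)/d)$ and $t^{-d}\le t-1$. Put

$$M:=\lfloor\sqrt d/\log d\rfloor,\quad K:=2M+2,\quad\Gamma_i:=(1-1/t)\,t^{i-d},\quad D_i:=(2M+1)\Gamma_{i-d+1}.$$

The number $\beta:=(D_i-D_{i-1})/t^{i-d}$ does not depend on $i$, and $\beta=O(M(t-1)^3)$.

Write $k=k_0+j$, where $K$ divides $k_0$ and $0\le j<K$. Put $\gamma:=(1-\beta d)\Gamma_{k_0}$. Since $M^2(t-1)\to0$, we have for large $d$

$$\beta d\le\tfrac12,\qquad t^K(M+1)\le M+2,\qquad D_i\le\gamma\ \text{ for } i\le k_0+K.\tag{4.1}$$

*Definition.* Replace the index $r$ by the position $i:=k+d-r\in[k,k+d-1]$. The position does not change when $(k,r)$ becomes $(k+1,r+1)$. Put $l:=i-k_0$ and

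$$w(i):=t^{i-d}(1-\beta r)-\gamma\,\mathbf 1\{\max(2M+3-j,\,M+2)\le l\le2M+1\}.$$

Then

$$w(i)-w(i-1)\ge\gamma,\tag{4.2}$$

except at the first position in the range of the indicator, where the difference is nonnegative.

With $\nu:=2M+2-j$, define $e(l)$ and $L$ as follows.

| Phase | $j$ | $e(l)$ | $L$ |
|---|---|---|---|
| I | $0$ | $l$ | $M+1$ |
| II | $1,\dots,M$ | $\min(l,M)-j+1$ if $l<\nu$; $\ (l-\nu-1)^+$ if $l\ge\nu$ | $M+j$ |
| III | $M+1,\ M+2$ | $(l-M-2)^+$ | $2M+1$ |
| IV | $M+3,\dots,2M+1$ | $l-j+1$ | $3M+4-j$ |

Finally, with $a_0$ large, put

$$h(i):=\min\{\gamma e(l),\ (\gamma L-D_i)^+\},\qquad\xi(i):=a_k+h(i),\qquad a_{k+1}:=a_k+h(k)+w(k).$$

Since $D_{k+d-1}\ge\gamma L$, we have $h(k+d-1)=0$. So $a_k$ is indeed the least of the $\xi(i)$. By (4.1), $h(k)$ is $0$ in phases I and III and $\gamma$ in phases II and IV.

*Growth of $a_k$.* The quantity $a_{k+1}-a_k-(1-\beta d)t^{k-d}$ equals $\gamma$ in phase II, $-\gamma$ for $j=M+2$, and $0$ otherwise. Its partial sums within a cycle are nonnegative, and its sum over the cycle is $(M-1)\gamma$. Summing over the completed cycles gives

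$$a_k\ge a_0-\text{const}+\frac{(1-\beta d)\,t^{k-d}}{t-1}\Bigl[1+\frac{(t-1)(M-1)(1-1/t)}{t^K(t^K-1)}\Bigr].$$

The product of $1-\beta d$ and the bracket is

$$1+(t-1)\Bigl[\frac12-O\Bigl(\frac1M+M(t-1)+Md(t-1)^2\Bigr)\Bigr]=1+(t-1)\Bigl[\frac12-O\Bigl(\frac{\log d}{\sqrt d}\Bigr)\Bigr].$$

On the other hand, $t^d(t-1)=t^{1/2-\kappa}\le1+(t-1)(1/2-\kappa)$. So $a_k\ge t^k$ for all $k$, if $C_0$ and $a_0$ are large enough.

This gives $a\ge w_1$ and $a\ge w'_1$. Both $a$ and $w_d$ lie between constant multiples of $t^k$. Condition (S4) holds for large $d$, because $w(k)\le(t-1)t^k$ and $h,h'=O(M(t-1)w(k))$. The first inequality of (S3) holds because $h'(k+d)=0$.

*Conditions (S1) and (S2).* Let $\mu(i):=\min\{h(k),\dots,h(i)\}$, so that $T_r=a+\mu(i)$.

- In phases I and III, $\mu=0$.
- In phase II, $\mu=\gamma$ for $l<\nu$ and $\mu=0$ for $l\ge\nu$. Here $\nu\ge j+2$.
- In phase IV, $\mu(i)=\min\{\gamma,(\gamma L-D_i)^+\}$. Here $\mu(k+1)=\gamma$ by (4.1).

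Thus $\mu$ decreases by at most $\gamma$ in all. It decreases only at positions $i\ge k+2$ such that (4.2) holds at every position up to $i$. This proves (S1).

Condition (S2) asks that $w'(i)\le w(i)-(\mu(i-1)-\mu(i))$. In phase II, the position $l=\nu$ enters the range of the indicator at the next index, which accounts for the drop of $\mu$. In phase IV, the drop is at most $D_i-D_{i-1}=\beta t^{i-d}$, which is accounted for by the increase of $r$.

*Condition (S3).* For $i>k$, it reads

$$h'(i)\le h(i)+h(k)-\mu(i)-\mu(i-1),\tag{4.3}$$
$$h'(i)\le w(i)-w(k)+\mu(i-1)-h(k).\tag{4.4}$$

In phases I and III we have $e'\le e$ and $L'=L$, which gives (4.3). By (4.2), $w(i)-w(k)\ge\gamma e(l)$, which gives (4.4).

In phase II there are three cases.

- If $l<\nu$, then $h(i)=\gamma e(l)$ by (4.1), and $e'(l)\le e(l)-1\le l-j$. The right sides of (4.3) and (4.4) are $h(i)-\gamma$ and at least $\gamma(l-j)$.
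- If $l=\nu$, then $h'(i)=0$ and both right sides are nonnegative.
- If $l>\nu$, then $e$ and $L$ both increase by one, and the right side of (4.3) is $h(i)+\gamma$. That of (4.4) is at least $\gamma(l-j-2)\ge\gamma(l-\nu)=\gamma e'(l)$.

In phase IV we claim that

$$h'(i)\le\min\{\gamma(l-j),\ (\gamma(L-1)-D_i)^+\}=(h(i)-\gamma)^+.\tag{4.5}$$

For $j<2M+1$ this is the definition. For $j=2M+1$ a new cycle begins, with $\gamma'=t^K\gamma$, and

$$h'(i)=\min\{\gamma'(l-K),\ (\gamma'(M+1)-D_i)^+\}.$$

By (4.1), $\gamma'(M+1)\le\gamma(M+2)=\gamma(L-1)$. If $l-K\le M+1$, then also $\gamma'(l-K)\le\gamma(l-K+1)=\gamma(l-j)$. Otherwise $h'(i)\le\gamma(M+2)\le\gamma(l-j)$. This proves (4.5).

Now (4.3) follows from $\mu(i-1)\le\gamma$ and $\mu(i)\le\min(\gamma,h(i))$. If $\mu(i-1)=\gamma$, then (4.4) follows from (4.2) and (4.5). If $\mu(i-1)<\gamma$, then $h(i)<\gamma$, so $h'(i)=0$ and (4.4) again follows from (4.2). □

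Theorems 3.1 and 4.1 prove part 3 of Theorem 1.1.

## 5. A bound valid for every method

We build the objective while the method runs, as in the resisting oracles of Nemirovsky and Yudin (1983). Here the dimension is fixed, and a single $C^3$ function has to resist infinitely many queries.

**Theorem 5.1.** *Let $c$ be of class $C^3$ with $c(x_*)=0$ and $A(x_*)$ surjective, and let $Z$ be as in Section 2. Consider a deterministic method, which may depend arbitrarily on $c$, and a starting point. There is a function $\psi:\mathbb R^d\to\mathbb R$ of arbitrarily small $C^3$ norm such that, for the objective*

$$f(x)=\tfrac12\|u\|^2+\psi(u),\qquad u=Z(x-x_*),$$

*the approximations do not converge to the solution near $x_*$ with order greater than $\rho_d$. If $d=2$, then $\rho_d$ can be replaced by $\tau_2$.*

Such objectives are small perturbations of one that satisfies Assumption A. So this theorem gives the upper bounds on $\theta(n,m)$. We first need a lemma that removes accidental cancellations.

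**Lemma 5.2.** *Let $\omega_1,\dots,\omega_d>0$ and $\pi_{ij}:=\min(\omega_i/\omega_j,\omega_j/\omega_i)$. For $y\in\mathbb R^d$, put $y_i^*:=\max_j\pi_{ij}|y_j|$. Then $y_i^*\ge\pi_{ij}y_j^*$. Given two vectors, there is an orthogonal matrix $R$ with $|R_{ij}|\lesssim\pi_{ij}$ such that $|(Ry)_i|\asymp y_i^*$ for both vectors $y$ and all $i$. The constants depend only on $d$.*

**Proof.** We have $\pi_{ij}\pi_{jl}\le\pi_{il}$, which gives the first assertion. Let $Q$ be skew-symmetric, with independent entries $Q_{ij}$ $(i<j)$ uniform in $[-\pi_{ij},\pi_{ij}]$. Put $R:=\exp(\epsilon Q)$ with $\epsilon\le1/(2d)$. The same inequality gives $|R_{ij}|\lesssim\pi_{ij}$ and

$$(Ry)_i=y_i+\epsilon(Qy)_i+O(\epsilon^2y_i^*).$$

If $y_i^*=|y_i|$, the sum of the first two terms has modulus at least $y_i^*/2$. Otherwise the maximum is attained at some $j\ne i$. Conditioning on all entries but $Q_{ij}$, the probability that this modulus is below $\epsilon y_i^*/(4d)$ is then at most $1/(4d)$. Some $Q$ avoids all $2d$ of these events. It remains to take $\epsilon$ small in terms of $d$. □

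### The construction

We work in the variable $u$. Let $q_1,q_2,\dots$ be the images of the points of linearization. Fix a smooth function $\chi$ equal to $1$ on the unit ball and supported in the open ball of radius $2$. Put $\eta_k:=\eta e^{-k^2}$, with $\eta>0$ small.

At stage $k$, the first $k$ queries have been answered according to $\varphi=\frac12\|u\|^2+\psi_k$. Let $\bar u$ be the minimizer of $\varphi$ and $H$ its Hessian there. We keep the following data:

- a point $\bar q$ and the vector $z:=\bar q-\bar u$;
- an $H$-orthonormal basis $(v_r)$, with coordinate forms $\ell_r$;
- numbers $0<\varrho\le\omega_1\le\dots\le\omega_d\le1$;
- smooth functions $\lambda_1,\dots,\lambda_d$ on $\mathbb R^d$.

For some $\Lambda\le C^{k+1}$, they have three properties.

**(P1)** The ball $B(\bar u,\varrho)$ contains none of $q_1,\dots,q_k$, and $2\varrho\le\|z\|\le\Lambda\varrho$.

**(P2)** On this ball, $\varphi$ is quadratic and $\lambda_r(u)=\omega_r\ell_r(u-\bar q)$.

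**(P3)** Each $\lambda_r$ vanishes at $q_1,\dots,q_k$. Everywhere, $\|D^2\lambda_r\|\le\Lambda$ and $\|D^3\lambda_r(u)\|\le\Lambda/(\|u-\bar u\|+\varrho)$.

We start with $\psi_0=0$, $\varrho=\omega_r=1$, $\|\bar q\|=2$ and $\lambda_r(u)=\ell_r(u-\bar q)\chi(u)$. At stage $k$, the method has determined $x_k$ and $q:=q_{k+1}$. We pass to stage $k+1$ in four steps.

*Step 1: the direction revealed by the query.* Put $s:=\sum_r(\lambda_r(q)/\omega_r)v_r$. Call the query *near* if $\|q-\bar u\|\le\varrho/4$. In that case $s=q-\bar q$. If the query is not near, rescale $s$ to have length $\|z\|$, choosing any direction if $s=0$. In both cases $\|s\|\asymp\|z\|$, and we put $\bar q':=\bar q+s$.

Apply Lemma 5.2 to the coordinates $(z_r)$ and $(\sigma_r)$ of $z$ and $s$, and put $\delta_r:=\max_{j\ge r}\sigma_j^*$. Replace $\ell_i$ by $\sum_jR_{ij}\ell_j$, the basis accordingly, and $\lambda_i$ by $\sum_jR_{ij}(\omega_i/\omega_j)\lambda_j$. The coefficients in the last sum are bounded, so (P1)–(P3) persist with $\Lambda$ multiplied by a constant.

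From now on, $z_r$ and $\sigma_r$ denote the rotated coordinates. They are all nonzero, no $|z_r|$ has decreased by more than a constant factor, and $|\sigma_r|\asymp\sigma_r^*$. Define

$$\omega'_1:=\varrho,\qquad\omega'_{r+1}:=\omega_r\delta_r/\delta_{r+1}.\tag{5.1}$$

The first assertion of Lemma 5.2 gives $\omega_r\le\omega'_{r+1}\le\omega_{r+1}$.

*Step 2: the perturbation.* For a number $\alpha\in[0,\eta_k\omega_d]$ chosen in Step 3, put

$$\psi_{k+1}(u):=\psi_k(u)+\frac{\alpha}{2\omega_d^2}\,\lambda_d(u)^2\,\chi\Bigl(\frac{u-\bar u}{\omega_d}\Bigr).$$

This changes no value or gradient at $q_1,\dots,q_k$. The query $q$ is answered according to $\psi_{k+1}$.

On the support of the added term, (P1)–(P3) give $\|D\lambda_d\|\lesssim\Lambda\omega_d$ and $|\lambda_d(u)|\lesssim\Lambda\omega_d(\|u-\bar u\|+\varrho)$. By Leibniz's rule, this term has $C^3$ norm $O(\Lambda^2\eta_k)$. These bounds have sum $O(\eta)$. So $(\psi_k)$ converges in $C^3$ to a function $\psi$ of norm $O(\eta)$, which is consistent with all the answers. For small $\eta$, all Hessians of $\varphi$ lie between $I/2$ and $2I$.

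On $B(\bar u,\varrho)$, the added term is $\frac\alpha2\ell_d(u-\bar q)^2$. Hence

$$H'=H+\alpha\,\ell_d\otimes\ell_d,\qquad\bar u'=\bar u+\frac{\alpha}{1+\alpha}z_dv_d,\tag{5.2}$$

and $\|\bar u'-\bar u\|\le\varrho/100$ for small $\eta$.

*Step 3: the new basis and the choice of $\alpha$.* The vectors $v_1,\dots,v_{d-1},v_d/\sqrt{1+\alpha}$ are $H'$-orthonormal. Apply Lemma 2.1 to them and to $s$, and call the result $(v'_r)$. Put

$$N_r^2:=\sum_{j\ge r}\sigma_j^2+\alpha\sigma_d^2\asymp\delta_r^2,\qquad P_r:=\sum_{j\ge r}\sigma_jz_j.$$

By (2.3) and (5.2), the coordinates of $z'=\bar q'-\bar u'$ are

$$z'_1=\frac{P_1+N_1^2}{N_1},\qquad z'_{r+1}=\frac{z_rN_{r+1}^2-\sigma_rP_{r+1}}{N_rN_{r+1}}.\tag{5.3}$$

The $P_r$ do not depend on $\alpha$. The numerators in (5.3) are therefore affine in $\alpha$, with slopes $\sigma_d^2$ and $z_r\sigma_d^2$. The numerator of $z'_d$, divided by $1+\alpha$, is affine in $1/(1+\alpha)$, with slope $-\sigma_{d-1}\sigma_dz_d$. Also, $\bar u'$ moves along a line at a speed comparable to $|z_d|$.

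Put $L_k:=\eta_k\omega_d|z_d|$, and consider the $d+3$ inequalities

$$|z'_1|\gtrsim\eta_k\frac{\omega_d\delta_d^2}{\delta_1},\qquad|z'_{r+1}|\gtrsim\eta_k\frac{\omega_d\delta_d^2\,|z_r|}{\delta_r\delta_{r+1}}\quad(r<d),\tag{5.4}$$

$$|z'_d|\gtrsim L_k\frac{|\sigma_{d-1}|}{\delta_{d-1}},\qquad\|z'\|\gtrsim L_k,\qquad\|Z(x_k-x_*)-\bar u'\|\gtrsim L_k.\tag{5.5}$$

If the implied constant is small, each of them fails only within an interval of values of $\alpha$ of length $\eta_k\omega_d/(d+4)$. We choose $\alpha$ so that they all hold.

By Lemma 5.2, $\sigma^*_{d-1}\sigma^*_d/\delta_{d-1}^2\ge\omega_{d-1}/\omega_d$. With (5.1), the first inequality in (5.5) thus gives

$$|z'_d|\gtrsim\eta_k\,\omega'_d\,|z_d|.\tag{5.6}$$

*Step 4: the new functions.* Write $\ell'_{r+1}=\sum_{j\ge r}c_{rj}\ell_j$, and put

$$\lambda'_{r+1}:=\sum_{j\ge r}c_{rj}\frac{\omega'_{r+1}}{\omega_j}\lambda_j.$$

Its coefficients are bounded. Indeed, $c_{rr}\asymp\delta_{r+1}/\delta_r$, while for $j>r$ we have $|c_{rj}|\lesssim1$ and $\omega'_{r+1}\le\omega_j$. Since $\ell'_{r+1}(s)=0$, this function vanishes at $q$ and equals $\omega'_{r+1}\ell'_{r+1}(u-\bar q')$ on $B(\bar u,\varrho)$.

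Next put

$$\lambda'_1(u):=\varrho\,\ell'_1(u-\bar q')\,\chi\bigl(\zeta(u-\bar u)/\varrho\bigr),$$

with $\zeta=2$ for a near query and $\zeta=8$ otherwise. It vanishes at $q_1,\dots,q_k$, which are outside its support. It vanishes at $q$, because either $q=\bar q'$ or $q$ is outside its support.

Finally, put $\varrho':=\min(\varrho/10,\|z'\|/2)$. Then $B(\bar u',\varrho')$ is contained in $B(\bar u,\varrho/8)$ and does not contain $q$. Moreover $\|z'\|\lesssim\|z\|$ and $\|u-\bar u'\|+\varrho'\le\|u-\bar u\|+\varrho$. So (P1)–(P3) hold at stage $k+1$, with $\Lambda$ multiplied by a constant.

### The resulting recurrences

At each stage, after the rotation of Step 1, put

$$w_r:=-\log\omega_r,\qquad\xi_r:=-\log|z_r|,\qquad T_r:=-\log\delta_r,\qquad a:=-\log\|z\|.$$

Let $W_k$ and $b_{k+1}$ be the values of $w_d$ and $w_d+\xi_d$ at stage $k$, and put $b_0:=a_0$. We write $\preceq$ and $\simeq$ for inequality and equality up to an additive term bounded by a polynomial in $k$.

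**Lemma 5.3.** *We have*

$$b_{k+1}-b_k\preceq2W_k-W_{k-1},\tag{5.7}$$
$$b_{k+d+1}+\sum_{j=0}^{d-1}W_{k+j}\preceq2\sum_{j<k}b_j.\tag{5.8}$$

*If $d=2$, there are also numbers $V_k\ge0$ such that*

$$b_{k+3}\preceq b_{k+1}+b_k+b_{k-1}+V_k-V_{k+1}.\tag{5.9}$$

**Proof.** The rotation at the next stage preserves (5.4)–(5.6) up to constants. Inequality (5.6) reads $\xi'_d\preceq\xi_d+w'_d$, which is (5.7). From (P1), (5.1), (5.4) and (5.5) we obtain

$$T_1\simeq a\simeq w'_1,\qquad w'_{r+1}=w_r+T_r-T_{r+1},\qquad a'\preceq w_d+\xi_d,$$
$$\xi'_1\preceq w_d+2T_d-T_1,\qquad\xi'_{r+1}\preceq\xi_r+w_d+2T_d-T_r-T_{r+1}.$$

Put $U_r:=\sum_{i>r}w_i$. Then $U'_r=U_{r-1}-w_d+T_r-T_d$ for $1\le r\le d$. Now define

$$I_0:=2(a+U_0),\qquad I_r:=\xi_r+U_{r-1}+U_r\quad(1\le r\le d).$$

On substitution all the $T_r$, which depend on the choices of the method, cancel:

$$I'_{r+1}\preceq I_r-w_d\qquad(0\le r<d).$$

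At stage $k+d$ we have $I_d=b_{k+d+1}$. The left side of (5.8) is therefore $\preceq2(a+U_0)$, evaluated at stage $k$.

To bound this quantity, note that $\sigma_d=\ell_d(z')-z_d/(1+\alpha)$. Hence $T_d\succeq\min(a',\xi_d)$, and so $w_d+T_d\succeq a'$. It follows that

$$a'+U'_0\simeq a'+U_0+2a-w_d-T_d\preceq(a+U_0)+a.$$

Summing and using $a_j\preceq b_j$ proves (5.8).

Now let $d=2$. Put $V:=(T_2-\xi_2)^+$ and $E:=T_2-T_1$. Then

$$w'_2=w_1-E,\qquad\xi'_1\preceq w_2+\xi_2+E+V,\qquad\xi'_2\preceq\xi_1+w_2+E-V.$$

Only the last relation is new, and only when $V$ exceeds a large constant. In that case $|\sigma_2|$ is a small fraction of $|z_2|$, so $|\sigma_1|\asymp\|z\|$, and (5.3) gives $|z'_2|\gtrsim|z_2|$. Hence $\xi'_2\preceq\xi_2=T_1+E-V$, which suffices because $T_1\preceq\xi_1$ and $w_2\ge0$.

Applying these relations at stages $k+1$ and $k$, we obtain

$$b_{k+3}\preceq(b_{k+1}+E_k+V_k)+(a_{k-1}-E_k)+(E_{k+1}-V_{k+1})+(a_k-E_{k+1}).$$

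This implies (5.9). □

**Proof of Theorem 5.1.** We have $\xi_d\ge-O(k+1)$. Adding a polynomial to $b_k$, we may therefore suppose that $b_k\ge1$ and $0\le W_k\le b_{k+1}$. Let $t_0:=\limsup b_k^{1/k}$. It is finite by (5.8).

*The order is at most $t_0$.* The minimizers $\bar u_k$ converge to the minimizer $\bar u_\infty$ of $\frac12\|u\|^2+\psi$, and $\|\bar u_{k+1}-\bar u_k\|\lesssim L_k$. For any fixed $J>1$, we have $J^kL_k\to0$. So there are infinitely many $k$ such that $L_j\le J^{k-j}L_k$ for all $j>k$. If $J$ is large, (5.5) gives for these $k$

$$\|Z(x_k-x_*)-\bar u_\infty\|\gtrsim L_k.$$

Since $-\log L_k\simeq b_{k+1}$, the order is at most $t_0$.

*The bound on $t_0$.* We may suppose $t_0>1$. For $1<t<t_0$, put

$$X_N:=\sum_{k\le N}b_kt^{-k},\qquad Y_N:=\sum_{k\le N}W_kt^{-k}.$$

Then $X_N\to\infty$ and $\liminf X_{N+1}/X_N\le t_0/t$. Multiply (5.7) and (5.8) by $t^{-k}$ and sum over $k\le N$. This gives

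$$(t-1)X_N\le(2-1/t)Y_N+(X_{N+1}-X_N)+O(1),$$
$$t^{d+1}X_N+\frac{t^d-1}{t-1}\,Y_N\le\frac{2}{t-1}X_N+O(1).$$

Eliminate $Y_N$ and divide by $X_N$. Let $N\to\infty$ along a subsequence realizing the lower limit, and then let $t\uparrow t_0$. We find $F(t_0)\le0$, where

$$F(t):=t^{d+1}+\frac{t^{d+1}-t}{2t-1}-\frac2{t-1}.$$

Each of the three terms of $F$ increases on $(1,\infty)$, and $F$ goes from $-\infty$ to $+\infty$. The equation $F(t)=0$ is (1.2). So $\rho_d$ is well defined and $t_0\le\rho_d$.

If $d=2$, sum (5.9) in the same way. Since $V_k\ge0$ and $t>1$, the partial sums of $(V_k-V_{k+1})t^{-k}$ are bounded above. Therefore

$$t^3X_{N+3}\le(t+1+1/t)X_{N+3}+O(1).$$

Hence $t^4-t^2-t-1=(t+1)(t^3-t^2-1)\le0$ for all $t\in(1,t_0)$, and $t_0\le\tau_2$. □

**End of the proof of Theorem 1.1.** It remains to compare $\rho_d$ with $\tau_{d-1/2}$. The functions $t^2+3t-2$ and $2t^{5/2}$ agree at $t=1$, and the second has the larger derivative for $t>1$. So (1.2) gives $\rho_d^{\,d-1/2}(\rho_d-1)<1$, that is, $\rho_d<\tau_{d-1/2}$. □

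## 6. Conclusion

For $C^3$ problems and deterministic local methods, the best order per linearization is that of a secant method in a dimension between $d-1/2$ and $d$. This dimension is $2$ when $d=2$, and it is $d-1/2+o(1)$ when $d$ is large. A reduced method with a single restoration step attains these values. To this accuracy, nothing is gained by storing matrices of order $n$, by keeping the whole history, or by restoring feasibility exactly.

The exact value of $\theta(n,m)$ for a given $d\ge3$ is not determined here. In particular, we do not know the least $d$ for which it exceeds $\tau_d$. Our upper bounds do not cover randomized methods, uncounted values of $f$, or methods that exploit more than three derivatives. The schedule of Section 4 shows what the information permits in exact arithmetic, and we make no claim about its use in finite precision.
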